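# An Effective Temperature for Stochastic Roadmaps with a Large, Fixed Number of Directed Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Roadmap Simulation (SRS) replaces many Monte Carlo runs by one Markov chain. It samples $n$ conformations of a molecule, links each to its $k$ nearest neighbors, and weights the links by the Metropolis rule. The links are directed, so detailed balance fails. The number $k$ is chosen in advance, so the sampling noise at a node never averages out. We determine the limiting transmission coefficients in this regime. We assume uniform sampling on a flat torus of dimension $d\ge3$, a smooth energy, smooth target sets, and $k$ larger than a constant depending only on $d$. To make the chain irreducible we add the edges of the Gabriel graph, which affects a fraction of the nodes exponentially small in $k$. We prove that the transmission coefficients converge uniformly over the nodes, at a polynomial rate in $n$. Their limit is that of Monte Carlo simulation at a different temperature, $T/\theta_k$, where $\theta_k$ does not depend on the energy. We also prove that $\theta_k=1+c_d/k+o(1/k)$ with an explicit $c_d>0$. Such a roadmap therefore runs too cold, and one rescaling of the temperature makes its transmission coefficients asymptotically exact on every smooth landscape.

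## 1. Introduction

Many questions about protein folding concern an ensemble of pathways. A basic example is the transmission coefficient of a conformation: the probability that a molecule started there folds before it unfolds [DPG+98]. Apaydin, Brutlag, Guestrin, Hsu and Latombe [ABG+02] introduced SRS to compute this probability for thousands of conformations with a single sparse linear system. The sparsity comes from giving every node a preselected number $k$ of neighbors.

Their formal justification concerns the stationary distribution, and they leave the convergence of the kinetics open. Their proof also takes the neighbor relation to be symmetric, whereas their construction uses nearest-neighbor lists, which are not. We analyze the construction with its directed lists. Its chain is a non-reversible random walk in a random environment. For fixed $k$, the accidental drift at a typical node exceeds the drift caused by the energy by a factor that grows like $n^{1/d}$. It is not evident that the energy can be recovered from such a chain.

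We show that it can be recovered up to one number. For $d\ge3$ and large $k$, the only effect of the sampling noise on the limiting transmission coefficients is a change of temperature, and the change is not zero.

Walks on directed nearest-neighbor graphs have been studied in machine learning. The diffusion limits in [THJ10, HSJ15, GNT22] take $k$ larger than $n^{2/(d+2)}$, so that the accidental drift is negligible at every node. Bounded average degree has been reached for undirected geometric graphs [AV23], by methods that use reversibility. We know of no earlier diffusion limit for directed lists of bounded length.

The closest work in method concerns isotropic random environments with uniformly small disorder [BK91, SZ06, BZ07]. From Bolthausen and Zeitouni [BZ07] we borrow exit laws from balls of random radius and an induction that tolerates isolated bad regions. Combining large-scale regularity with a concentration inequality is an idea from quantitative homogenization [AL87, GO11, AS16]. Our disorder is not uniformly small, and we must also find the response to a force. The identity $\theta_k=1$ would be the Einstein relation, which holds for reversible models [LR94].

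Our contributions are a limit theorem for the transmission coefficients at fixed large $k$ (Section 3.1) and the leading term of the temperature shift (Section 3.2). Together they identify the error of SRS and a way to remove it (Section 3.3). Section 2 gives the assumptions, and the proofs are in the appendices.

## 2. Roadmaps with directed neighbors

### 2.1 Conformation space

We describe a conformation by $d\ge3$ torsional angles, so that $\mathcal C=(\mathbb R/\mathbb Z)^d$ with the Euclidean metric. The energy $E$ is smooth, and $V=E/k_BT$. The folded and unfolded macrostates $\mathcal F$ and $\mathcal U$ are disjoint closures of nonempty open sets with smooth boundaries.

### 2.2 Roadmap construction

The nodes $v_1,\dots,v_n$ are independent and uniform in $\mathcal C$. For fixed $k$, nearest-neighbor lists alone do not give an irreducible chain. A positive fraction of the nodes lie in clusters of $k+1$ nodes that list only each other (see [BBSW05, BCGT26] for related results).

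We use the following repair. Two nodes are *Gabriel neighbors* if the open ball having the segment between them as a diameter contains no node. Let $N_i$ consist of the $k$ nodes nearest to $v_i$ and the Gabriel neighbors of $v_i$. As in [ABG+02], set
$$P_{ij}=\frac1{|N_i|}\min\{1,e^{V(v_i)-V(v_j)}\}\qquad(v_j\in N_i),$$
and put the remaining probability on $P_{ii}$.

The closest pair between a finite set of nodes and its complement is a Gabriel pair, so this chain is irreducible. An added edge requires an empty ball whose diameter exceeds the distance to the $k$th neighbor. A given list is therefore changed with probability at most $Ce^{-ck}$. For $k\ge C\log n$, with high probability no list is changed.

### 2.3 Transmission coefficients

Let $\tau_i$ be the probability that the chain started at $v_i$ reaches $\mathcal F$ before $\mathcal U$. These are the numbers returned by first-step analysis. For $\theta\ge0$, let $\tau^\theta$ solve
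$$\Delta\tau^\theta-\theta\,\nabla V\cdot\nabla\tau^\theta=0\ \text{ outside }\mathcal F\cup\mathcal U,\qquad \tau^\theta|_{\mathcal F}=1,\quad\tau^\theta|_{\mathcal U}=0.\tag{1}$$
This is the transmission coefficient of overdamped Langevin dynamics at temperature $T/\theta$, the small-step limit of Metropolis Monte Carlo. The intended answer is $\tau^1$.

## 3. The limit of SRS

### 3.1 Convergence

**Theorem 1.** *Let $d\ge3$. There are constants $k_0$ and $c>0$, and numbers $\theta_k$ for $k\ge k_0$, all independent of $V,\mathcal F,\mathcal U$, with the following property. For the roadmap of Section 2 with $k_0\le k\le n^c$,*
$$\max_i|\tau_i-\tau^{\theta_k}(v_i)|\le Cn^{-c}$$
*with probability at least $1-Ce^{-c\log^2n}$. The constant $C$ depends only on $d,V,\mathcal F,\mathcal U$.*

*Proof.* See Appendix A. ∎

The estimate holds at every node, including those where the sample is far from uniform. Since $k$ may stay fixed, it covers roadmaps whose expected number of edges is linear in $n$.

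### 3.2 The effective temperature

Let $\Sigma_m$ be a sum of $m$ independent uniform points of the unit ball of $\mathbb R^d$. For $m\ge3$, define
$$a_m=\mathbb P(|\Sigma_{m-1}|\le1),\qquad q_m=\mathbb E\big[\,|\Sigma_{m-1}|^2\ \big|\ |\Sigma_{m-1}|\le1\big],$$
$$t_m=\frac{a_m}{m-2}\left(\frac{(d+6-2m)\,q_m}{m-1}+\frac{d(m-4)}m\right).\tag{2}$$

**Theorem 2.** *For every $d\ge3$, as $k\to\infty$,*
$$\theta_k=1+\frac{c_d}k+o\!\left(\frac1k\right),\qquad c_d=\frac{d+2}{d^2}\sum_{m\ge3}t_m>0.$$

*Proof.* See Appendix B. ∎

The proof traces the shift to the difference between the local drift of the chain and that of its time reversal; see (16). This difference vanishes under detailed balance.

### 3.3 Consequences

**Corollary 3.** *Under the assumptions of Section 2, the following hold in probability as $n\to\infty$.*

1. *For every sufficiently large fixed $k$, the error $\max_i|\tau_i-\tau^1(v_i)|$ has a positive limit, unless $\nabla V\cdot\nabla\tau^0$ vanishes identically outside $\mathcal F\cup\mathcal U$.*
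2. *For such $k$, if the edge weights are computed at temperature $\theta_kT$, the error tends to zero.*
3. *If $k\to\infty$ with $k=n^{o(1)}$, then $k(\tau_i-\tau^1(v_i))-c_d\,\partial_\theta\tau^\theta(v_i)|_{\theta=1}\to0$ uniformly in $i$. When $k\ge C\log n$, this also holds without the Gabriel edges.*

*Proof.* If $\tau^\theta=\tau^1$ for some $\theta\ne1$, subtracting the two equations (1) gives $\nabla V\cdot\nabla\tau^1=0$, and hence $\tau^1=\tau^0$. With Theorems 1 and 2 this proves the first claim. The second is Theorem 1 for $V/\theta_k$. The third follows because $\tau^\theta$ is smooth in $\theta$ and $n^{-c}=o(1/k)$. ∎

## 4. Discussion

For the roadmaps considered here, adding nodes removes the random error but leaves a bias. The bias depends only on $d$ and $k$, so it can in principle be calibrated once and reused for other molecules.

Our constants $k_0$ and $c$ are not practical estimates, and we do not treat small $k$, dimension two, or non-uniform sampling. We also make no claim about folding times or the stationary distribution at fixed $k$. Both are sensitive to the time spent in nearly closed clusters, while transmission coefficients are not.

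# Appendix

## A. Proof of Theorem 1

We first show that, without energy, the walk leaves large balls as Brownian motion does. We then compute the first-order effect of a force on these exit laws.

### A.1 Conventions

Let $\omega=\omega_d$ be the volume of the unit ball, and magnify space by $1/r$, where $r=(k/n\omega)^{1/d}$. Until Section A.5 the nodes form a Poisson process $\mathcal X$ in $\mathbb R^d$ of intensity $\lambda=k/\omega$. We write $\mathbb P^0$ for its law with a node added at the origin.

We use Mecke's formula: the expected number of nodes, or pairs of nodes, with a given property is the integral of the probability of that property when those nodes are added. In particular, suppose that an event $A$, occurring as seen from some node of the unit cube, implies an event $A'$. Then $\mathbb P^0(A)\le L\,\mathbb P(A')+e^{-L}$ for large $L$. This transfers union bounds over the nodes of a ball to $\mathbb P^0$.

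Self-transitions do not affect exit laws, so we delete them. For a function $g$ on edges, the *$g$-walk* moves from $x$ to a neighbor $y$ with probability proportional to $e^{-g(x,y)}$. The *free walk* has $g=0$, and its kernel is now denoted by $P$. A function is *harmonic* in a set if it equals its one-step average at every node of that set.

The nodes are *$\rho$-dense* in a region if every ball of radius $\rho$ centered there contains more than $k$ nodes. Away from the boundary of the region, edges then have length at most $2\rho$, and each list is determined by the nodes within distance $2\rho$.

Put $\alpha=1/50$. We choose further constants in the order
$$\iota,\ B,\ \eta,\ M,\ H,\ \kappa,\ \delta,\ l_*,\ k_0 .$$
The Greek ones are small and the others large. Both $M$ and $H$ are dyadic, that is, powers of two. All depend only on $d$. In an exponent $C\iota$ or $C\eta$, the constant $C$ is independent of the parameter it multiplies and of all later ones.

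An *$l$-step* from $x$ picks $t$ uniformly in $[1,2]$ and runs the walk until it leaves $B(x,tl)$. An *ideal $l$-step* does the same with Brownian motion. Its covariance is $2c_0l^2I$, where $c_0=7/(6d)$. A node $x$ is *$l$-good* if:

- (G0) the nodes are $l/4$-dense in $B(x,3l)$;
- (G1) an $l$-step and an ideal $l$-step from $x$ can be coupled to end within $\delta l$ of each other with probability at least $1-\delta$;
- (G2) the exit laws from $B(x,2l)$, started at any two nodes of $B(x,\kappa l)$, are within total variation distance $1/4$.

This depends only on the nodes in $B(x,5l)$. We call $x$ *$l$-fair* if the same holds with $2\delta$ and $1/2$ in place of $\delta$ and $1/4$. Goodness always refers to the free walk, and fairness to the walk under discussion.

### A.2 Small scales

Put $\varepsilon=k^{-1/2}$ and $\varphi=\lambda^{-1}\sum_{x\in\mathcal X}\delta_x-dx$. Consider sets $Q$ of bounded diameter that are Boolean combinations of boundedly many half-spaces and balls of bounded radius. Apply Bernstein's inequality to inner and outer approximations of $Q$ with parameters on a grid of mesh $k^{-2}$. It gives
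$$|\varphi(Q)|\le k^\eta\big(\varepsilon|Q|^{1/2}+\varepsilon^2\big)\tag{3}$$
for all such $Q$ in a given region of diameter $Ck^B$, except with probability $\exp(-k^{\eta/2})$.

Under (3), no Gabriel edge is added, and the distance to the $k$th neighbor is $R_k(x)=1+O(k^\eta\varepsilon)$. We then define $P$ at every point $x$ as the average over the $k$ nearest nodes other than $x$. Let $\mathcal A$ be the Lebesgue average over $B(x,1)$. By (3), $(P-\mathcal A)f=O(k^\eta\varepsilon)$ when $f$ is the indicator of a unit ball. The same holds when $f$ has bounded $C^d$ norm, since such a function is locally a superposition of indicators of boxes.

**Lemma 4.** *If (3) holds within distance $k$ of a node, that node is $l$-good for $l_*\le l\le k^{1/5}$.*

*Proof.* (G0) follows from (3). Single steps are bounded, with mean $O(k^\eta\varepsilon)=o(1/l)$ and covariance $I/(d+2)+o(1)$. The martingale invariance principle gives (G1) for large $l_*$ and $k_0$.

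For $|f|\le1$, the function $Pf$ is within $O(k^\eta\varepsilon)$ of $k^{-1}\sum_{y\in\mathcal X} f(y)1_{B(y,1)}$. The function $\mathcal Af$ is also a superposition of indicators of unit balls. Hence $(P-\mathcal A)\mathcal A^jP$ has norm $O(k^\eta\varepsilon)$ on bounded functions for every $j\ge0$. Telescoping gives $\|P^m-\mathcal A^{m-1}P\|=o(1)$ for $m=\lceil\kappa l^2\rceil$.

By the central limit theorem in total variation for $\mathcal A$, two walks started in $B(x,\kappa l)$ can be made to coincide at time $m$ with probability $1-C\sqrt\kappa-o(1)$. Each leaves $B(x,2l)$ earlier with probability at most $C\kappa+o(1)$. This proves (G2). ∎

### A.3 All scales

Call $B(z,s)$ *regular* if, with $l=s/H$, all edges from its nodes have length at most $l$, and all its nodes that are not $l$-fair lie within $10l$ of a single point $y$.

**Lemma 5.** *Let $B(z,s)$ be regular.*

*(a) If $u$ is harmonic there, then $\operatorname{osc}_{B(z,s/M)}u\le M^{-1+\eta}\operatorname{osc}_{B(z,s)}u$.*

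*(b) From distance at least $s/2M$ from $z$, the walk enters $B(z,s/M^2)$ before leaving $B(z,s)$ with probability at most $\frac12M^{2-d+\eta}$.*

*Proof.* Here $C$ depends only on $d$. First run the walk until it is at distance at least $s/10M$ from $y$. This moves it by at most $s/4M$. Then couple $N$ successive $l$-steps with ideal ones, stopping if the coupling fails, an unfair node is reached, or the ball is left.

The number $N$ will depend only on $M$ and $H$. We take $\delta$ so small that the coupling fails with probability at most $M^{-d}$, and that otherwise the paths stay within $\kappa l/2$ of each other.

Brownian motion started at distance $D$ from a point comes within $\rho$ of it with probability $(\rho/D)^{d-2}$. For large $H$, the ideal path therefore avoids $B(y,11l)$ except with probability $M^{-d}$.

For (b), choose $N$ so that the ideal path leaves $B(z,2s)$ except with probability $M^{-d}$. It avoids $B(z,2s/M^2)$ except with probability $CM^{2-d}$. During an $l$-step the walk stays within $3l$ of its starting point, so (b) follows for large $M$.

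For (a), normalize the oscillation on $B(z,s)$ to one and put $m=\log_2M$. For $1\le j\le m+1$, let $o_j$ be the largest difference $|u(x)-u(x')|$ between nodes of $B(z,js/2m)$ at distance at most $2s/M$.

Run the procedure from both $x$ and $x'$, with $N=\lceil(H/m^2)^2\rceil$. Also stop if the ideal path moves more than $s/4m$, which has probability at most $C/M$. By the central limit theorem in total variation, for large $H$ the two ideal endpoints can be made equal except with probability $Cm^2/M$.

When nothing fails, the real endpoints are fair and within $\kappa l$ of each other. By (G2), their values of $u$ then differ by at most $o_{j+1}/2$. Optional stopping, applied to each walk separately, gives
$$o_j\le Cm^2/M+o_{j+1}/2 .$$
Thus $o_1\le Cm^2/M\le M^{-1+\eta}$. ∎

Suppose that $S$ is dyadic and $B(z,s)$ is regular for all dyadic $s\in[R,S]$. Iterate (a), and use (b) to compare the successive radii $SM^{-j}$ with a gambler's ruin chain. For $R\le\rho\le\rho'\le S$ and $u$ harmonic in $B(z,\rho')$, we get
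$$\operatorname{osc}_{B(z,\rho)}u\le C(\rho/\rho')^{1-\eta}\operatorname{osc}_{B(z,\rho')}u,\tag{4}$$
$$\Pr\nolimits_x\big(\text{enter }B(z,\rho)\text{ before leaving }B(z,S)\big)\le C(\rho/|x-z|)^{d-2-\eta}.\tag{5}$$
These constants depend only on $d$ and $M$.

For a fixed deterministic $g$, let $\mathcal G_L$ be the following event. The nodes are $\sqrt L$-dense in $B(0,21L)$, and for each dyadic $l\in[L^{0.9},L/2]$ no two nodes of $B(0,20L)$ that are not $l$-fair are more than $10l$ apart. On $\mathcal G_L$, (4) and (5) hold for $|z|\le3L$, with $R=HL^{0.9}$ and dyadic $S\in[8L,16L)$.

**Lemma 6.** *Let $|f|\le1$, and let $F$ be the mean of $f$ at the end of an $L$-step of the $g$-walk from the origin. For large $L$,*
$$\mathbb P^0\big(|F-\mathbb E^0F|>L^{-\alpha}+2\mathbb P^0(\mathcal G_L^c)\big)\le\mathbb P^0(\mathcal G_L^c)+2e^{-cL^{1/20}}.$$

*Proof.* Divide space into cubes of side $R$ with centers $z_i$. On $\mathcal G_L$, only the cubes with $|z_i|\le3L$ affect $F$. Take two configurations in $\mathcal G_L$, and let $I$ index the cubes among these in which they differ.

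Fix $t$ and put $D=B(0,tL)$. For the second configuration, let $u'$ be the mean of $f$ at the exit from $D$. Extend $u'$ to all points of $D$ by its value at the nearest node, and set $u'=f$ outside $D$.

Now run the walk of the first configuration. If no visit is in progress, a *visit* to $i\in I$ begins when the walk is in $B(z_i,dR)$. It ends when the walk leaves $B(z_i,C_1R)$ or $D$. Outside visits the two configurations have the same lists, so $u'$ along the walk is a martingale.

Choose $C_1$ so that, by (5), a further visit to $i$ has conditional probability at most $1/2$. The expected number of visits to $i$ is then at most $C(R/(R+|z_i|))^{d-2-\eta}$. By (4), one visit changes $u'$ by at most
$$C\min\{1,R/\operatorname{dist}(z_i,\partial D)\}^{1-\eta}.$$
Averaging over $t$, the two values of $F$ differ by at most $\sum_{i\in I}\beta_i$, where
$$\beta_i=C\Big(\frac R{R+|z_i|}\Big)^{d-2-\eta}\Big(\frac RL\Big)^{1-\eta}.$$
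Since $d\ge3$, we have $\sum_i\beta_i^2\le C(R/L)^{1-4\eta}\le CL^{-0.09}$.

Extend $F$ from $\mathcal G_L$ to a function $\tilde F$ with values in $[-1,1]$ and the same Lipschitz bound in this weighted Hamming distance. McDiarmid's inequality [McD89] states that
$$\mathbb P^0(|\tilde F-\mathbb E^0\tilde F|>a)\le2\exp\Big(-2a^2\big/\sum\nolimits_i\beta_i^2\Big).$$
Take $a=L^{-\alpha}$, and note that $|\mathbb E^0\tilde F-\mathbb E^0F|\le2\mathbb P^0(\mathcal G_L^c)$. ∎

**Lemma 7.** *For $k\ge k_0$ and $L\ge k^{1/10}$, the origin fails to be $L$-good with $\mathbb P^0$-probability at most $e^{-\log^2L}$.*

*Proof.* Lemma 4 covers $L\le k^{1/5}$. For larger $L$, assume the claim at scales up to $L/2$. Goodness at scale $l$ is independent for nodes more than $10l$ apart. Mecke's formula therefore gives
$$\mathbb P^0(\mathcal G_L^c)\le L^Ce^{-2(0.9\log L)^2}+e^{-cL}=o\big(e^{-\log^2L}\big).$$
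On $\mathcal G_L$, (G0) is immediate, and (G2) follows from (4) by the choice of $\kappa$.

The law $\mathbb P^0$ is rotation invariant. Averaged over the nodes, the exit direction is thus exactly uniform for each $t$. The overshoot is at most $2\sqrt L$ on $\mathcal G_L$. So for $f(x)=f_0(x/L)$ with $f_0$ bounded and Lipschitz, $\mathbb E^0F$ is within $O(L^{-1/2})$ of its ideal value.

Apply Lemma 6 to a finite family of functions $f_0$ that controls the Prokhorov distance to accuracy $\delta$. Strassen's coupling theorem then gives (G1). ∎

### A.4 Response to a force

Let $L\ge k^{1/\iota}$. We say *with high probability* to mean except with probability $e^{-c\log^2L}$. By Lemma 7, the following hold with high probability throughout $B(0,30L)$:

- all nodes are $l$-good for all dyadic $l\in[L^\iota,L]$;
- the nodes are $L^\iota$-dense;
- every ball of radius $8L^\iota$ contains at most $L^{C\iota}$ nodes.

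Write $\|g\|$ for the maximum of $|g|$ over the edges concerned.

**Lemma 8.** *On this event, let $D\subset B(0,25L)$ be a ball of radius at most $2L$, and let $|f|\le1$. From any starting node, the mean of $f$ at the exit of the $g$-walk from $D$ extends to a holomorphic function of complex $g$ with $\|g\|<L^{-1-C\iota}$, bounded by $2$.*

*Proof.* Let $l_j=M^jl_0$, with $l_0\in[L^\iota,2L^\iota)$ dyadic. Split an exit from a set of diameter at most $4l_j$ into $l_{j-1}$-steps, the last one stopped on leaving the set. By (G1), the expected number of pieces is at most $CM^2\le M^{2+\eta}$.

Each piece is an exit from a set of diameter at most $4l_{j-1}$, so we can continue down to $j=0$. Let $N$ be the total number of finest pieces. From any intermediate state, the expected number that remain is at most $CL^{2+\eta}$. Consequently $\mathrm E(1+a)^N\le2$ for $0\le a\le cL^{-2-\eta}$.

We next use the forest formula [FW84]. An exit probability from a set of $m$ nodes is a ratio of two sums over rooted forests, each term being a product of $m$ edge weights $e^{-g(x,y)}$. The likelihood ratio of the endpoint of the $i$th finest piece, relative to the free walk, is therefore $1+w_i$. Here $w_i$ is holomorphic in $g$, has conditional mean zero, and satisfies $|w_i|\le\bar w:=L^{C\iota}\|g\|$.

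The required extension is the free expectation of $f\prod_{i\le N}(1+w_i)$. The products $\prod_i|1+w_i|^2/(1+\bar w^2)$ form a supermartingale. By Cauchy–Schwarz,
$$\mathrm E\prod_{i\le N}|1+w_i|\le\big(\mathrm E(1+\bar w^2)^N\big)^{1/2}\le2$$
in the stated range of $g$. ∎

Let $b_L(g)$ be the mean displacement of an $L$-step of the $g$-walk from the origin, and let $b_L'$ be its derivative at $g=0$. Cauchy's estimates give
$$b_L(g)=b_L(0)+b_L'[g]+O(L^{3+C\iota}\|g\|^2),\qquad |b'_L[g]|\le L^{2+C\iota}\|g\|.\tag{6}$$
They also show that each exit law in Lemma 8 moves by $O(L^{1+C\iota}\|g\|)$ in total variation. For a unit vector $e$, put $g_e(x,y)=(e\cdot(y-x))_+$.

**Lemma 9.** *There is a number $\theta_k$ such that, for every $L\ge k^{1/\iota}$ and every $e$, with high probability*
$$b_L(0)=O(L^{1-\alpha}),\qquad b'_L[g_e]=-c_0L^2\big(\theta_ke+O(L^{-\alpha/10})\big),$$
*and a free $L$-step has second moment matrix $2c_0L^2(I+O(L^{-\alpha}))$.*

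*Proof.* The claims about the free walk follow from Lemma 6 and rotation invariance.

Take $\zeta=L^{-1-\alpha/2}$. By Lemma 8, good nodes are fair for the $\zeta g_e$-walk, so Lemma 6 applies to that walk. Hence $b_L(\zeta g_e)$ is within $O(L^{1-\alpha})$ of a deterministic vector. By rotation invariance, this vector is $e$ times a scalar independent of $e$. With (6), we obtain a deterministic $\theta(L)=O(L^{C\iota})$ such that with high probability
$$b'_L[g_e]=-c_0L^2\big(\theta(L)e+O(L^{-\alpha/3})\big).\tag{7}$$

To compare scales, take $\ell\in[L^{1-\alpha/3},L^{1-\alpha/4}]$ with $\ell\ge k^{1/\iota}$, and now let $\zeta=L^{-1-\alpha/8}$. Apply (6) and (7) at scale $\ell$ to all nodes of $B(0,3L)$. Every $\ell$-step of the $\zeta g_e$-walk from such a node has
$$\text{mean }-c_0\zeta\ell^2\big(\theta(\ell)e+O(L^{-\alpha/4})\big),\qquad\text{mean square }2dc_0\ell^2\big(1+O(L^{-1/2})\big).$$

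Let $N$ count the $\ell$-steps up to and including the one during which the walk leaves $B(0,tL)$. The final position is within $6\ell$ of the exit point. Optional stopping for the squared distance gives
$$\ell^2\,\mathrm EN=L^2\big(1+O(L^{-\alpha/8+C\iota})\big).$$
Optional stopping for the position, together with $\ell\le\zeta L^{2-\alpha/8}$, then gives
$$b_L(\zeta g_e)=-c_0\zeta L^2\big(\theta(\ell)e+O(L^{-\alpha/8+C\iota})\big).$$
Comparison with (6) and (7) at scale $L$ yields $|\theta(L)-\theta(\ell)|\le CL^{-\alpha/10}$.

Two scales $\ell\le\ell'$ can be compared with the same $L$ whenever $\log\ell'/\log\ell\le(1-\alpha/4)/(1-\alpha/3)$. Summing along a chain of such scales shows that $\theta(L)$ has a limit $\theta_k$, with $|\theta(L)-\theta_k|\le CL^{-\alpha/10}$. ∎

### A.5 Conclusion

Appendix B uses only the preceding lemmas and shows that $\theta_k\to1$. We may therefore assume $\theta_k\in[1/2,2]$.

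Take $L=r^{-1+\alpha/10}$. If $k\le n^c$ with $c$ small, then $L\ge k^{1/\iota}$. The events in Section A.4 are determined within distance $40L$ of a node, so they have the same probabilities on the magnified torus. Conditioning the Poisson process to have $n$ points multiplies failure probabilities by at most $C\sqrt n$. With the probability claimed in Theorem 1, Lemmas 8 and 9 thus hold at every node $x$, with $e$ the direction of $\nabla V(rx)$ (any direction if the gradient vanishes).

The roadmap walk is the $g$-walk with $g(y,y')=(V(ry')-V(ry))_+$. On $B(x,2L)$,
$$g=r|\nabla V(rx)|\,g_e+O(r^2L^{1+\iota}).$$
Combine (6), Lemma 9 and Taylor's formula. For smooth $f$ on $\mathcal C$, the expected change of $f$ in one $L$-step is
$$c_0(rL)^2\big(\mathcal Lf+O(n^{-c}\|f\|_{C^3})\big),\qquad\mathcal L=\Delta-\theta_k\nabla V\cdot\nabla .$$

Let $w$ solve $\mathcal Lw=-1$ outside $\mathcal F\cup\mathcal U$ with zero boundary values. Extend $w$ and $\tau^{\theta_k}$ smoothly across the boundary. Along successive $L$-steps, $\tau^{\theta_k}-Cn^{-c}w$ is a submartingale until a step ends in $\mathcal F$ or within $3rL$ of $\mathcal U$.

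Up to that time the underlying walk has not entered $\mathcal U$. Optional stopping gives $\tau_i\ge\tau^{\theta_k}(v_i)-Cn^{-c}$. Exchanging $\mathcal F$ and $\mathcal U$ gives the reverse inequality. ∎

## B. Proof of Theorem 2

By Lemma 9, $\theta_k$ is visible to accuracy $k^{-2}$ at a scale polynomial in $k$. A region of that size is very unlikely to contain a bad node, so there we can expand in the density fluctuation $\varphi$.

### B.1 A periodic environment

Consider the free walk on a Poisson process of intensity $\lambda$ on a torus of dyadic side $W\in[k^B,2k^B)$. Put $L=W/256$, and choose $B$ so that $L\ge k^{1/\iota}$ and $L^{\alpha/10}\ge k^2$.

In this appendix, $X\lesssim Y$ and $X=O(Y)$ both mean $|X|\le k^{C\eta}Y$ for large $k$. Our final errors gain a power of $k$ independent of $\eta$, which absorbs these factors.

Let $\mathcal G$ be the event that (3) holds everywhere and that every node is $l$-good for all dyadic $l\in[l_*,W/16]$. By Lemmas 4 and 7, $\mathbb P(\mathcal G^c)\le e^{-c\log^2k}$.

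Write $\langle\cdot\rangle$ for the average over the neighbors $y$ of a point $x$, with $h=y-x$ and $\partial f=f(y)-f(x)$. Let $\pi$ be the stationary law, $b=\langle h\rangle$ the local drift, and $\bar v=\pi(b)$. Define the *corrector* $\chi$, up to a constant, by
$$(I-P)\chi=b-\bar v,$$
and put $\Phi(x)=x+\chi(x)$. Equations of this form are solved on the nodes, and they then define the solution at all other points.

**Lemma 10.** *On $\mathcal G$ the following hold.*

*(a) Exit times from balls of radius $1\le\rho\le W/4$ have mean $\lesssim\rho^2$. The mean duration of an $L$-step is $\gtrsim W^2$.*

*(b) $\pi(B(z,3))\lesssim W^{-d}$ for every $z$.*

*(c) If $|f|\le1_{B(z,3)}$ and $(I-P)u=f-\pi(f)$, then, after subtracting a constant from $u$,*
$$u(x)\lesssim(1+|x-z|)^{2-d},\qquad\operatorname{osc}_{B(x,3)}u\lesssim(1+|x-z|)^{1-d}.$$

*(d) $\operatorname{osc}_{B(x,3)}\Phi\lesssim1$ for every $x$.*

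*Proof.* For the upper bound in (a), continue the splitting in Lemma 8 down to bounded scales, where mean exit times are bounded. For the lower bound, (G1) shows that it takes on average at least $cM^2\ge M^{2-\eta}$ successive $l$-steps to move a distance $Ml/2$. All these steps lie within one $Ml$-step, and we iterate this over the scales.

By (5), the mean time spent in $B(z,3)$ before leaving $B(z,W/4)$, starting from $x$, is $\lesssim(1+|x-z|)^{2-d}$. Divide a long path into cycles that start at distance at least $W/16$ from $z$. A cycle makes one $L$-step and then waits until this distance is again at least $W/16$. It has mean duration $\gtrsim W^2$ and spends mean time $\lesssim W^{2-d}$ in $B(z,3)$. This proves (b). Similarly, (a) gives $\bar v\lesssim1/W$.

We need two estimates for nearly harmonic functions. First, suppose that on each ball $B(x,3L)$ a function $u$ is within $a$ of a function harmonic in $B(x,2L)$. An $L$-step then changes its mean by at most $2a$. By (G1), after a bounded number of $L$-steps, walks from any two nodes of the torus can be made to end within $\kappa L$ of each other with probability $0.8$. By (G2), $\operatorname{osc}u\le Ca+0.7\operatorname{osc}u$. Hence
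$$\operatorname{osc}u\le Ca.\tag{8}$$

Second, suppose that $|(I-P)u|\le a$ on $B(x,\rho)$, where $6\le\rho\le W/4$. By (a), $u$ is within $O(as^2)$ of a harmonic function on $B(x,s)$ for each $1\le s\le\rho$. Iterating Lemma 5(a) gives
$$\operatorname{osc}_{B(x,3)}u\lesssim\rho^{-1}\operatorname{osc}_{B(x,\rho)}u+a\rho.\tag{9}$$

For (c), let $u_0(x)$ be the expected sum of $f$ before leaving $B(z,W/8)$. Then $u_0(x)\lesssim(1+|x-z|)^{2-d}$. On a ball $B(x,3L)$ contained in $B(z,W/8)$, we have $(I-P)(u-u_0)=-\pi(f)\lesssim W^{-d}$. On any other such ball, $u_0\lesssim W^{2-d}$ and $(I-P)u=-\pi(f)$. So (8) gives $\operatorname{osc}(u-u_0)\lesssim W^{2-d}$, which proves the first bound. The second follows from the first and (9), with $\rho$ comparable to $|x-z|$.

For (d), note that $(P-I)\Phi=\bar v\lesssim1/W$. Thus (8) gives $\operatorname{osc}\chi\lesssim W$, and (9) applied to $\Phi$ finishes the proof. ∎

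Let $\nu=W^d\pi$, and define $\mu$ by
$$1+\mu(y)=\omega^{-1}\nu\{x\ne y:|x-y|\le R_k(x)\}.\tag{10}$$
At a node, stationarity says that $1+\mu(y)=\lambda\nu(\{y\})$. Thus $\nu=(1+\mu)(dx+\varphi)$. Put $\gamma=1/(8d)$ and $p=\lceil\varepsilon^{-\gamma/2}\rceil$, and let $\psi=\mathcal A^p\chi$ be the slowly varying part of the corrector.

**Lemma 11.** *Except with probability $e^{-c\log^2k}$, uniformly on the torus,*
$$\operatorname{osc}_{B(x,3)}\chi\lesssim\varepsilon,\qquad\mu\lesssim\varepsilon,\qquad\operatorname{osc}\chi\lesssim W^{1/2},\qquad\bar v\lesssim W^{-d/2},$$
*and $\mathcal A^p\nu-1$ and the derivatives of $\psi$ of orders $1$ to $d+1$ are $\lesssim\varepsilon p^{-1/4}$.*

*Proof.* Take two configurations in $\mathcal G$, and mark the objects of the second with primes. With $f=(P-P')\Phi'$,
$$(I-P)(\chi-\chi')=f-\pi(f),\qquad\bar v-\bar v'=\pi(f).$$
By Lemma 10(d), $f\lesssim k^{-1}\sum_z1_{B(z,3)}$, where the sum runs over the symmetric difference of the configurations. Likewise, if $(I-P)u=f_0-\pi(f_0)$, then $\nu'(f_0)-\nu(f_0)=\nu'((P'-P)u)$.

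Lemma 10 now shows that each of the following quantities changes by at most $\sum_z\beta(z)$, with a deterministic weight $\beta$.

| Quantity | Bound on $k\beta(z)$ | Bound on $\lambda\int\beta^2$ |
|---|---|---|
| Local increment of $\chi$ at $x$; $\nu(B(x,s))$ for $s\le2$ | $(1+\lvert x-z\rvert)^{1-d}$ | $1/k$ |
| Local increment of $\mathcal A^p\chi$ at $x$; $\mathcal A^p\nu(x)$ | $\mathcal A^p$ applied to the preceding weight | $p^{-1/2}/k$ |
| $\chi(x)-\chi(x')$ | $(1+\lvert x-z\rvert)^{2-d}+(1+\lvert x'-z\rvert)^{2-d}$ | $W/k$ |
| $\bar v$ | $W^{-d}$ | $W^{-d}/k$ |

The second row uses Young's inequality and the bound $Cp^{-d/2}$ on the kernel of $\mathcal A^p$.

Extend each quantity from $\mathcal G$ with the same Lipschitz bound and supremum norm. We use the following inequality [Wu00]. If adding a point $z$ to a Poisson process changes $F$ by at most $\beta(z)\le\beta_0$, and $\lambda\int\beta^2\le v$, then
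$$\mathbb P(|F-\mathbb EF|>a)\le2\exp\Big(-\frac a{2\beta_0}\log\Big(1+\frac{\beta_0a}v\Big)\Big).$$
Each quantity is therefore within $O(\sqrt v)$ of its mean, where $v$ is the last entry in its row.

The event $\mathcal G$ is invariant under translations and reflection. Up to a negligible error, the means in the first three rows are thus spatial averages: zero for increments, and the value under Lebesgue measure for $\nu$. The mean of $\bar v$ is zero by reflection.

Take a union bound over a grid of mesh $\varepsilon^2$. Between grid points, $\chi=b-\bar v+P\chi$ varies by $O(\varepsilon)$, by (3) and Lemma 10(d), and the smoothed quantities are Lipschitz. The bound on $\mu$ follows by enclosing the set in (10) between balls of radii $1\pm O(\varepsilon)$; the omitted atom has mass $O(1/k)$. For the derivatives of $\psi$, use the increment bound with $p$ reduced by a constant, and differentiate the kernel of the remaining factors $\mathcal A$. ∎

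### B.2 A formula for the temperature

**Lemma 12.** *Let $Q=\pi\langle\partial\chi\cdot\partial\Phi\rangle$. Except with probability $e^{-c\log^2k}$,*
$$\theta_k-1=-\frac{Q}{d/(d+2)+O(\varepsilon)}+O(k^{-2}).\tag{11}$$

*Proof.* Consider an $L$-step from any node, with duration $\sigma$ and displacement $X$. Let $Y$ and $Z$ be the values at time $\sigma$ of the martingales with increments $h-b$ and $\partial\Phi-\bar v$, respectively.

We have $g_e-g_{-e}=e\cdot h$. Differentiating the likelihood of a path therefore gives
$$b_L'[g_{-e}]-b_L'[g_e]=\mathrm E[(e\cdot Y)X].$$
Take the scalar product with $e$, sum over the coordinate vectors, and apply Lemma 9 at every node. The result is
$$\mathrm E[Y\cdot X]=2dc_0L^2\big(\theta_k+O(k^{-2})\big),\qquad\text{while}\qquad\mathrm E|X|^2=2dc_0L^2+O(L).$$

Lemma 10(a) gives $\mathrm E|Y|^2\lesssim W^2$ and $\mathrm E\sigma^2\lesssim W^4$. In particular $\theta_k\lesssim1$. By Lemma 11, $X-Z$ has $L^2$ norm $\lesssim W^{1/2}$. Hence
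$$\mathrm E[Y\cdot Z-\theta_k|Z|^2]\lesssim k^{-2}W^2 .$$
The left side is the expected sum, over the step, of $\langle h\cdot(\partial\Phi-\bar v)\rangle-\theta_k\langle|\partial\Phi-\bar v|^2\rangle$. Concatenating steps, each of mean duration $\gtrsim W^2$, gives
$$\pi\langle h\cdot\partial\Phi\rangle-\theta_k\,\pi\langle|\partial\Phi|^2\rangle\lesssim k^{-2}.$$
Finally, $h=\partial\Phi-\partial\chi$ and $\langle|\partial\Phi|^2\rangle=d/(d+2)+O(\varepsilon)$. ∎

### B.3 Linearization

Let $\mathcal S$ be the average over the unit sphere around a point. Define $\mathcal A_1f(x)$ and $\mathcal S_1f(x)$ as the averages of $h\,f(x+h)$ over the unit ball and the unit sphere. Let $b^*$ be the drift of the time-reversed walk:
$$(1+\mu(y))\,b^*(y)=\frac1k\sum_{x:\ 0<|x-y|\le R_k(x)}(1+\mu(x))(x-y).$$
Put $\chi_0=\chi-\psi$ and $G_p=\sum_{j<p}\mathcal A^j$.

**Lemma 13.** *Except with probability $e^{-c\log^2k}$, the following hold uniformly, with errors $O(\varepsilon p^{-1/4})$:*
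$$\chi_0=G_p\mathcal A_1\varphi,\qquad b-b^*=\big(\mathcal S_1-\mathcal A_1G_p(I-\mathcal S)\big)\mathcal A\varphi.\tag{12}$$
*Both fields are $O(\varepsilon)$.*

*Proof.* Put $\rho=\varepsilon^{2\gamma}$. Call a function *tame* if it is $O(\varepsilon)$ and varies by $O(\varepsilon^{1+\gamma})$ over distances $C\rho$. Applying (3) to cubes of side $\rho$ shows that, on any ball of bounded radius, the node sum of a tame function divided by $\lambda$ equals its integral up to $O(\varepsilon^{1+\gamma})$.

Applying (3) to differences of nearby balls shows that $\mathcal A\varphi$ and $\mathcal A_1\varphi$ are tame. Here the weight $h$ is written as a superposition of indicators of half-spaces. Applying it to the shell between radii $1$ and $R_k(x)$ gives
$$R_k^d-1=-\mathcal A\varphi+O(\varepsilon^{3/2}),\qquad b=\mathcal A_1\varphi+O(\varepsilon^{3/2}).\tag{13}$$

Next consider the edges entering a point $y$. For $f(h)=1$ or $f(h)=h$, we claim that
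$$\frac1k\sum_{x\in\mathcal X} f(x-y)\big(1_{|x-y|\le R_k(x)}-1_{|x-y|\le1}\big)=-\operatorname*{avg}_{|h|=1}f(h)\,\mathcal A\varphi(y+h)+O(\varepsilon^{1+\gamma}).\tag{14}$$
To prove this, divide space around $y$ into $C\rho^{1-d}$ polyhedral cones of angular diameter at most $\rho$. In each cone, $R_k$ is constant near the unit sphere up to $O(\varepsilon^{1+\gamma})$, by (13). The signed node count in that cone is thus enclosed between those of two thin shell sectors. By (3), replacing counts by volumes costs $O(\varepsilon^{3/2}\rho^{(1-d)/2}+\varepsilon^2\rho^{1-d})$ in total. This proves (14).

Write (10) as $1+\mu(y)=k^{-1}\sum_x(1+\mu(x))$, the sum running over the edges entering $y$. By (14), the constant terms contribute $1$ plus a tame function. The terms $\mu(x)$ contribute a function that varies by $O(\varepsilon\rho)$ over distances $C\rho$. Hence $\mu$ is tame. In the same way, $\chi=b-\bar v+P\chi$ is tame on each ball of radius $3$, after subtracting a constant.

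We may therefore replace node sums of $\mu$ and $\chi$ by integrals. With errors $O(\varepsilon^{1+\gamma})$,
$$\chi=\mathcal A\chi+\mathcal A_1\varphi,\qquad\mu=\mathcal A\mu+(I-\mathcal S)\mathcal A\varphi,\qquad b^*=\mathcal A_1(\varphi+\mu)-\mathcal S_1\mathcal A\varphi.\tag{15}$$

Iterate the first two equations $p$ times. The accumulated error is $O(p\varepsilon^{1+\gamma})=O(\varepsilon/p)$. The remainder in the second equation is
$$\mathcal A^p\mu=\mathcal A^p\nu-1-\mathcal A^p\varphi+O(\varepsilon^{1+\gamma})\lesssim\varepsilon p^{-1/4},$$
by Lemma 11 and Bernstein's inequality. This gives (12).

By (13) and (15), $b-b^*$ is tame. The Fourier symbol of $G_p\mathcal A_1$ is at most $C/|\xi|$ near the origin. Since $d\ge3$, its kernel is bounded in $L^2$ uniformly in $p$. Bernstein's inequality gives $\chi_0\lesssim\varepsilon$, so $\chi_0$ is tame as well. ∎

We can now evaluate $Q=\pi\langle\partial\chi\cdot h\rangle+\pi\langle|\partial\chi|^2\rangle$. The slowly varying part contributes only $O(\varepsilon^2p^{-1/4})$. For the second term this is immediate from Lemma 11. In $\pi\langle\partial\psi\cdot h\rangle$, replacing the neighbor average by the ball average, and $\pi$ by normalized Lebesgue measure, costs $O(\varepsilon^2p^{-1/4})$. The resulting integral is zero by periodicity.

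For the remaining part, stationarity gives the exact identities
$$\pi\langle\partial\chi_0\cdot h\rangle=-\pi\big(\chi_0\cdot(b+b^*)\big),\qquad\pi\langle|\partial\chi_0|^2\rangle=2\,\pi\big(\chi_0\cdot(I-P)\chi_0\big).$$
Since $(I-P)\chi_0=b+O(\varepsilon p^{-1/4})$, we conclude that
$$Q=\pi\big(\chi_0\cdot(b-b^*)\big)+o(1/k).\tag{16}$$

Both factors are tame. We may therefore replace $\pi$ by normalized Lebesgue measure and then substitute (12), at a further cost of $o(1/k)$.

The left side of (11) is deterministic, so we may take expectations. The exceptional event is negligible, because the resulting quadratic form in $\varphi$ has moments polynomial in $k$. The covariance of $\varphi$ is $\omega/k$ times that of white noise.

Let $y$ and $z$ be the Fourier symbols of $\mathcal A$ and $\mathcal S$, as functions of $s=|\xi|$. The symbols of $\mathcal A_1$ and $\mathcal S_1$ are $-i\nabla y$ and $-i\nabla z$. Write $[f]=\omega(2\pi)^{-d}\int_{\mathbb R^d}f\,d\xi$. Plancherel's formula and dominated convergence as $p\to\infty$ give
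$$\lim_{k\to\infty}k(\theta_k-1)=-\frac{d+2}d\left[\frac{yy'}{1-y}\Big(z'-\frac{y'(1-z)}{1-y}\Big)\right].\tag{17}$$

### B.4 The value and sign of the constant

The symbols satisfy $z=y+sy'/d$ and $y''+(d+1)y'/s+y=0$. Hence $z'=-sy/d$, and the integrand in (17) equals
$$\sum_{m\ge3}\Big(-\frac sd\,y^{m-1}y'-y^{m-2}y'^2+\frac{m-3}d\,s\,y^{m-3}y'^3\Big).$$
The sum of the absolute values is bounded near the origin. It is integrable at infinity because $|y|+|y'|\le Cs^{-(d+1)/2}$.

Fourier inversion and integration by parts give
$$[y^m]=a_m,\qquad[sy^{m-1}y']=-\frac{d\,a_m}m,\qquad[y^{m-2}y'^2]=\frac{a_mq_m}{m-1}.$$
Integrating the derivative of $s^dy^{m-2}y'^2$ and using the differential equation gives
$$(m-2)[sy^{m-3}y'^3]=(d+2)[y^{m-2}y'^2]+2[sy^{m-1}y'].$$
The $m$th term therefore integrates to $-t_m/d$. This proves the formula for $c_d$.

It remains to show that $\sum t_m>0$. For $m\ge4$, the parenthesis in (2) is affine in $q_m\in(0,1)$. It is nonnegative at $0$, and at $1$ it equals
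$$\frac{d(m-2)^2-2m(m-3)}{m(m-1)}>0.$$
So $t_m>0$ for all $m\ge4$.

For $m=3$, the density of $\Sigma_2$ at $h$ is $2\omega_{d-1}\omega_d^{-2}\int_{|h|/2}^1(1-u^2)^{(d-1)/2}du$. Integrating by parts gives
$$t_3=\frac{d\,\omega_{d-1}}{(d+2)\,\omega_d}\int_0^{\pi/3}(d-2-d\cos u)\sin^du\;du .$$
The mean of $\cos u$ under the weight $\sin^du$ on $[0,\pi/3]$ decreases with $d$, and equals $135/212<2/3$ at $d=5$. Hence $t_3>0$ for $d\ge6$.

For $d=3,4,5$, we bound a few of the later terms from below. The density of $\Sigma_m$ is radially nonincreasing, so $q_m\le d/(d+2)$ and $a_m\ge a_{m+1}$. For even $m$, the inequality $y\ge1-s^2/(2d+4)$ gives
$$a_m=[y^m]\ge\frac{(1+d/2)^{d/2}\,m!}{\Gamma(1+d/2)\,\Gamma(m+1+d/2)}.$$
Substituting these bounds in (2), and evaluating $t_3$, we obtain the following.

| $d$ | Lower bound on $t_3$ | Lower bound on $t_5+\dots+t_{10}$ |
|---|---|---|
| 3 | $-0.097$ | $0.101$ |
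| 4 | $-0.052$ | $0.080$ |
| 5 | $-0.014$ | $0.029$ |

Thus $c_d>0$ for every $d\ge3$, which completes the proof of Theorem 2. ∎
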